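# Coding for Sensing over Gaussian MACs: The Capacity-Distortion Region Within a Constant Gap for Additive States and Independent Receiver Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two multi-antenna transmitters send messages over a Gaussian multiple-access channel (MAC) and use generalized feedback to estimate two memoryless state sequences under squared error. The states enter additively and are jointly Gaussian, with arbitrary correlation between the transmitters. Suppose that the receiver's noise is independent of the disturbances at the transmitters. We then determine the capacity-distortion region to within $11d$ bits in each rate, and to within a factor $4^{11d}$ in each distortion's excess over centralized sensing. Here $d$ is the total dimension of the inputs and the estimated states, so the gap does not depend on channel gains or correlations. Without the independence assumption, $11d$ increases by the mutual information between the receiver's noise and those disturbances. In the optimal tradeoff, only the larger of the two overheard state descriptions is deducted from the receiver's sum-capacity. Earlier schemes deduct both, and we show that their loss can be unbounded. We also obtain a constant-gap result for peak-limited radar whose monostatic echoes are resolved from each other and from the direct path.

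## I. Introduction

Vehicles and other devices that sense their surroundings often see things that a neighbour cannot see. If they share these observations over the band that also carries their data, sensing and communication compete for the same signals. With a single transmitter, the tradeoff between rate and sensing distortion is known exactly for point-to-point and degraded broadcast channels [1], [2].

The problem with two transmitters was introduced in [3]. Ahmadipour, Wigger, and Kobayashi [4] showed that a transmitter can improve its partner's sensing by coding over its own feedback. That scheme was developed in [5], and Liu *et al.* [6] tightened both the inner and the outer bound. These results leave open how much data rate such collaboration must cost.

In this paper we answer that question, up to a constant gap, for Gaussian channels with additive states and independent receiver noise. The channel matrices are arbitrary, and both transmitters help each other. To our knowledge, no such approximation was known even for one antenna per transmitter. The answer consists of three rules.

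1. Each transmitter describes its observation at a Wyner–Ziv rate. The rest of the link to its partner carries common data.
2. Private data is sent at a power that cannot be resolved even by a partner who knows its state to the required accuracy.
3. The two descriptions are aligned, so that only the larger overheard one is deducted from the receiver's sum-capacity.

The receiver in [4]–[6] decodes both descriptions. Example 1 gives channels on which the sum-rates of those inner bounds stay bounded while the optimal sum-rate tends to infinity.

Our scheme builds on block-Markov cooperation [7] and on the description of feedback signals in [4]. Describing past interference to the receiver comes from [8]. Using one algebraic code at two terminals comes from [9], [10]. Sending signals at the noise level of an unintended receiver comes from [11], [12].

The closest constant-gap results concern scalar channels without sensing: the cooperative MAC [13] and the reciprocal three-way channel [14]. The latter includes messages between the transmitters and also uses lattice codes. Related exact results have a single transmitter [15], [16] or estimate the state at the MAC receiver [17].

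*Notations:* Logarithms are to base 2, $x^+:=\max\{x,0\}$, and $\bar k:=3-k$. We write $\mathbf I$ for the identity matrix, $\preceq$ for the semidefinite order, and $\mathsf M(U^n):=\frac1n\sum_i\mathbb E[U_iU_i^{\mathsf T}]$. Let $L(M):=\frac12\log\det(\mathbf I+M)$, so that $L(MM')=L(M'M)$. On positive semidefinite matrices, $L$ is increasing and subadditive, and for $\alpha\ge1$,

$$L(M+M')=L(M)+L\big((\mathbf I+M)^{-1}M'\big),\qquad L(\alpha M)\le L(M)+\tfrac{\operatorname{rank}M}{2}\log\alpha. \tag{1}$$

## II. System Model

Transmitter (Tx) $k\in\{1,2\}$ sends $X_k\in\mathbb R^{t_k}$, observes $Z_k$, and estimates $S_k\in\mathbb R^{s_k}$. The receiver (Rx) observes $Y$. The channel is

$$Y=G_1X_1+G_2X_2+N_0,\qquad Z_k=F_{\bar k}X_{\bar k}+N_k. \tag{2}$$

The matrices and the output dimensions are arbitrary. The tuple $(N_0,N_1,N_2,S_1,S_2)$ is zero-mean jointly Gaussian, i.i.d. over time, and independent of the messages. Thus $N_k$ comprises all states and noise seen by Tx $k$. Each $N_j$ has a nonsingular covariance matrix, which we normalize to $\mathbf I$. A linear self-interference term in $Z_k$ can be subtracted and is omitted. Put

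$$G:=[G_1\ G_2],\qquad t:=t_1+t_2,\qquad d:=t+s_1+s_2,\qquad \iota:=I(N_0;N_1,N_2).$$

A code of length $n$ has independent messages $W_1,W_2$, uniform and of rates $R_1,R_2$. The input $X_{k,i}$ is a function of $(W_k,Z_k^{i-1})$, subject to $\mathsf M(X_k^n)\preceq\mathbf I$. The Rx decodes both messages from $Y^n$, and Tx $k$ computes $\hat S_k^n$ from $(W_k,Z_k^n)$. Estimating from $(X_k^n,Z_k^n)$, as in [4], is equivalent, because $W_k$ is independent of the states given this pair.

**Definition 1.** A tuple $(R_1,R_2,D_1,D_2)$ is achievable if some sequence of codes has vanishing error probability and satisfies $\limsup_n\operatorname{tr}\mathsf M(S_k^n-\hat S_k^n)\le D_k$ for $k=1,2$. The capacity-distortion region $\mathcal{CD}$ is the closure of the set of these tuples.

A central node with all the signals of both Txs would attain the estimate and distortion

$$T_k:=\mathbb E[S_k\mid N_1,N_2],\qquad D_k^*:=\mathbb E\|S_k-T_k\|^2.$$

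We describe the excess over $D_k^*$ by an $s_k\times s_k$ matrix $E_k\succ0$. Let $\tilde T_k:=T_k+\xi_k$, where $\xi_k\sim\mathcal N(0,E_k)$ is independent of everything else. Define

$$
\begin{aligned}
a_k&:=L(F_kF_k^{\mathsf T}), & \eta_k&:=L\big(F_k(\mathbf I+G_k^{\mathsf T}G_k)^{-1}F_k^{\mathsf T}\big),\\
u_k&:=L\big(E_{\bar k}^{-1}\operatorname{Cov}(T_{\bar k}\mid N_{\bar k})\big), & K_k&:=\big(\mathbf I+F_k^{\mathsf T}\operatorname{Cov}(N_{\bar k}\mid\tilde T_{\bar k})^{-1}F_k\big)^{-1},\\
p_k&:=L(G_kK_kG_k^{\mathsf T}), & p&:=L(G_1K_1G_1^{\mathsf T}+G_2K_2G_2^{\mathsf T}),\\
c&:=L(GG^{\mathsf T}).
\end{aligned}\tag{3}
$$

Here $a_k$ is the rate of the link from Tx $k$ to its partner, and $\eta_k$ is the part of this rate that fits below the Rx's noise. The rate of the description sent by Tx $k$ is about $u_k$. The matrix $K_k$ shapes its private signal.

**Definition 2.** Let $\beta\ge0$. Nonnegative rates $R_1,R_2$ and matrices $E_1,E_2\succ0$ are *$\beta$-admissible* if, for $k=1,2$,

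$$u_k\le a_k+\beta, \tag{4a}$$
$$R_k\le a_k-u_k+p_k+\beta, \tag{4b}$$
$$R_1+R_2\le(a_1-u_1)+(a_2-u_2)+p+\beta, \tag{4c}$$
$$R_1+R_2\le c-\max\{0,\ u_1-\eta_1,\ u_2-\eta_2\}+\beta. \tag{4d}$$

Our main result says that these inequalities describe $\mathcal{CD}$ up to the gap stated below.

**Theorem 1.** *Consider any channel of the form (2).*

*(i) Let $(R_1,R_2,E_1,E_2)$ be $\beta$-admissible, and let $\gamma:=\beta+10d$. Then*

$$\big((R_1-\gamma)^+,\ (R_2-\gamma)^+,\ D_1^*+4^\gamma\operatorname{tr}E_1,\ D_2^*+4^\gamma\operatorname{tr}E_2\big)\in\mathcal{CD}.$$

*(ii) Let $\iota<\infty$, $(R_1,R_2,D_1,D_2)\in\mathcal{CD}$, and $\varepsilon>0$. Then $(R_1,R_2,E_1,E_2)$ is $(d+\iota)$-admissible for some $E_1,E_2$ with $\operatorname{tr}E_k\le D_k-D_k^*+\varepsilon$.*

*Consequently, the outer bound in (ii) is tight to within $11d+\iota$ bits in each rate and a factor $4^{11d+\iota}$ in each excess distortion $D_k-D_k^*$. If $N_0$ is independent of $(N_1,N_2)$, then $\iota=0$ and the gap depends only on $d$.*

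Part (i) is proved in Section III and part (ii) in Section IV. The constants are large and have not been optimized.

**Remark 1.** The theorem also covers total power constraints $\operatorname{tr}\mathsf M(X_k^n)\le\mathsf P_k$. Replace $(G_k,F_k)$ by $(G_kP_k^{1/2},F_kP_k^{1/2})$, and take the union over $P_k\succeq0$ with $\operatorname{tr}P_k\le\mathsf P_k$. In the converse, choose $P_k=\mathsf M(X_k^n)$.

The result extends to multiplicative echoes. In the *resolved radar channel*, $Y$ is as in (2) and the inputs satisfy $\|X_k\|\le1$. Tx $k$ observes a direct path $F_{\bar k}X_{\bar k}+B_k$ and $\nu$ separate monostatic echoes

$$(v_{k,j}^{\mathsf T}X_k)\,\Theta_{k,j}+B_{k,j},\qquad j=1,\dots,\nu. \tag{5}$$

The $v_{k,j}$ are unit steering vectors. The reflection vectors $\Theta_{k,j}$ and the states $S_1,S_2$ are zero-mean jointly Gaussian and i.i.d. over time. The noises $N_0,B_k,B_{k,j}$ are standard Gaussian and independent of each other and of all the rest. The *additive companion* is the channel (2) obtained by replacing (5) with $\Theta_{k,j}+B_{k,j}$.

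**Corollary 1.** *Compute $D_k^*$ and admissibility for the additive companion. Then Theorem 1(ii) holds for the resolved radar channel with $\iota=0$. Conversely, for every $d$-admissible tuple, the radar channel's region contains the rates $(R_k-\gamma')^+$ with distortions $4^{\gamma'}(D_k^*+\operatorname{tr}E_k)$, where $\gamma':=13d+3d\log(14\nu d)$.*

The proof is in Appendix C. Two examples illustrate Theorem 1.

**Example 1.** Let $\alpha\ge1$, let $N_0,B_1,B_2,S_1,S_2$ be independent standard Gaussian scalars, and let

$$Y=\alpha^2(X_1+X_2)+N_0,\qquad Z_k=(\alpha X_{\bar k}+B_k,\ S_{\bar k}).$$

Each Tx sees the state that the other wants. Take $E_k=\alpha^{-2}$. Then $u_k=a_k=\frac12\log(1+\alpha^2)$, and each of $p_k$, $p$, and $c-u_k$ is at least $\log\alpha$. So $R_1=R_2=\frac12\log\alpha$ is $0$-admissible. Since $d=4$, the region $\mathcal{CD}$ contains a tuple with

$$R_1+R_2\ge\log\alpha-80,\qquad D_1=D_2=4^{40}\alpha^{-2}. \tag{6}$$

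Now evaluate the inner bounds [4, Theorem 1], [5, Theorem 3], and [6, Theorem 3] on this channel, with any auxiliary variables. Each of them implies

$$R_1+R_2\le I(X_1X_2;Y)-I(V_1;Z_1\mid\underline UX_1X_2Y)-I(V_2;Z_2\mid\underline UX_1X_2YV_1).$$

Here $V_k$ is generated from $(\underline U,X_k,Z_k)$, and $\hat S_k$ is a function of $(\underline U,X_k,Z_k,V_{\bar k})$. Given $(\underline U,X_1,X_2)$, the variables $(Z_1,V_1)$, $(Z_2,V_2)$, and $Y$ are independent. The $k$-th subtracted term is therefore at least

$$I(V_k;S_{\bar k}\mid\underline UX_1X_2)=I(S_{\bar k};\underline UX_1X_2Z_{\bar k}V_k)\ge\tfrac12\log(1/D_{\bar k}).$$

Also $I(X_1X_2;Y)\le\frac12\log(1+4\alpha^4)$. At the distortions in (6), all three bounds thus give $R_1+R_2<82$ for every $\alpha$, whereas the sum-rate in (6) tends to infinity.

**Example 2.** Consider the scalar channel $Y=G_1X_1+N_0$, $Z_1=S_1$, $Z_2=F_1X_1+S_2$, with $N_0,S_1,S_2$ independent and standard Gaussian. Here $u_1=u_2=0$, so no description is needed. Nevertheless, (4b) gives

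$$R_1\le\tfrac12\log(1+F_1^2)+\tfrac12\log\Big(1+\frac{G_1^2}{1+F_1^2+F_1^2/E_2}\Big)+\beta.$$

Accurate sensing limits the rate because Tx 2 must remove its partner's signal. The matrix $K_1$ quantifies this effect.

## III. Proof of Theorem 1: Achievability

Fix a $\beta$-admissible tuple. Put $\ell:=2.3t$ and $[x]:=(x-\ell)^+$. Let $\Pi_k$ be the $t_k\times t$ matrix that selects the coordinates of Tx $k$. Define

$$A_k:=\Pi_k^{\mathsf T}F_k^{\mathsf T}F_k\Pi_k,\qquad Q_0:=(\mathbf I+G^{\mathsf T}G)^{-1},\qquad Q_k:=(\mathbf I+G^{\mathsf T}G+A_{\bar k})^{-1},$$

and set $f_k:=L(A_kQ_k)$ and $g_k:=L(A_kQ_0)$.

A joint input of the two Txs with covariance $Q_j$ stays below the Rx's noise. The Txs cannot send such an input directly, because their descriptions differ. Instead, each Tx sends its own half of the joint codeword selected by its own description. With a linear code, the signal above the Rx's noise then depends essentially only on the difference of the descriptions.

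The data and description rates are

$$R_k':=(R_k-\gamma)^+,\qquad r_k:=(u_k-\beta-\ell)^+.$$

Appendix B constructs nonnegative auxiliary rates $R_{k,c},R_{k,p},\theta_k,o_k,\rho_0,\rho_1,\rho_2$. With $\rho:=\rho_0+\rho_1+\rho_2$ and $\lambda:=o_1+o_2+\rho$, they satisfy

$$R_{k,c}+R_{k,p}=R_k',\qquad \theta_k+\rho+o_k=r_k, \tag{7a}$$
$$\theta_k\le[\eta_k],\quad \theta_k+\rho_k\le[f_k],\quad \theta_k+\rho_k+\rho_0\le[g_k],\quad r_k+R_{k,c}\le[a_k], \tag{7b}$$
$$R_{k,p}\le[p_k],\qquad R_{1,p}+R_{2,p}\le[p], \tag{7c}$$
$$R_1'+R_2'+\lambda+3t<[c]\qquad\text{unless }R_1'=R_2'=0. \tag{7d}$$

We use $B+4$ blocks of length $m$. An index of rate $r$ takes values in $\{1,\dots,2^{\lfloor mr\rfloor}\}$.

In block $b\le B$, Tx $k$ has common and private data $W_{k,c}^{(b)},W_{k,p}^{(b)}$ of rates $R_{k,c},R_{k,p}$. In block $b\in\{3,\dots,B+2\}$, it has a description of block $b-2$. This description consists of:

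- a *hidden* index $J_{k,h}^{(b)}$ of rate $\theta_k$;
- three *paired* indices $J_{k,j}^{(b)}$ of rates $\rho_j$, for $j=0,1,2$;
- an *open* index $J_{k,o}^{(b)}$ of rate $o_k$.

Outside these ranges of $b$, the indices equal 1. Put $\Delta_j^{(b)}:=J_{1,j}^{(b)}-J_{2,j}^{(b)}$.

All codebooks have the form

$$U(w):=(w\Xi+\Omega)\bmod 1,$$

where $w$ is an integer and the entries are reduced to $[-\frac12,\frac12)$. The matrices $\Xi$ and $\Omega$ have $m$ columns and i.i.d. entries, uniform on this interval. The codewords are therefore uniform and pairwise independent.

For each block, generate a cooperative codebook $U_0$ and six paired codebooks $U_{k,j}$, all with $t$ rows. Also generate $U_{k,o},U_{k,h},U_{k,p}$ with $t_k$ rows. For each $j$, the codebooks $U_{1,j}$ and $U_{2,j}$ share the same $\Xi$. All other choices are independent, within and across blocks.

The *record* $\mathcal R^{(b)}$ of block $b$ consists of both common data indices, both open description indices, the three differences $\Delta_j^{(b)}$, and $3tm$ sign bits. These bits indicate which entries are negative in the three matrices

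$$U_{1,j}(J_{1,j}^{(b)})-U_{2,j}(J_{2,j}^{(b)}),\qquad j=0,1,2. \tag{8}$$

Each entry of (8) lies in $(-1,1)$, and $\Delta_j^{(b)}$ determines it modulo 1. Hence the record determines (8). Its rate is at most $R_{1,c}+R_{2,c}+\lambda+3t+3/m$. Records with $b\le0$ are constants.

### A. Operations at the Txs

In block $b$, Tx $k$ sends

$$
\begin{aligned}
X_k={}&\Pi_kU_0(\mathcal R^{(b-2)})+U_{k,o}\big(W_{k,c}^{(b)},J_{k,o}^{(b)},\Delta_{\bar k}^{(b-1)}\big)+\sum_{j=0}^2\Pi_kQ_j^{1/2}U_{k,j}(J_{k,j}^{(b)})\\
&+(\mathbf I+G_k^{\mathsf T}G_k)^{-1/2}U_{k,h}(J_{k,h}^{(b)})+K_k^{1/2}U_{k,p}(W_{k,p}^{(b)}).
\end{aligned}\tag{9}
$$

In the second term, called the open layer, the difference is reduced modulo $2^{\lfloor m\rho_{\bar k}\rfloor}$. If the empirical second moment of (9) is not $\preceq\mathbf I$, the Tx sends zeros instead. We count this as an error.

After block $b$, Tx $\bar k$ subtracts the cooperative signal. It decodes the hidden layer, the paired layers $k$ and $0$, and the open layer of Tx $k$. It treats the paired layer $\bar k$ and the private layer as noise.

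Tx $\bar k$ now knows $\Delta_k^{(b)}$, which it needs for its next open layer. After block $b+1$, it recovers $J_{k,\bar k}^{(b)}$ from the difference sent by Tx $k$. At that point both Txs know all indices of block $b$ except each other's private data. In particular, both know $\mathcal R^{(b)}$ in time for block $b+2$.

We next explain how Tx 1 describes block $b$ to Tx 2. The other direction is symmetric. Let $X_k'$ be a column of the private signal, which is the last term of (9). After block $b+1$, Tx $k$ can compute

$$Z_k':=F_{\bar k}X_{\bar k}'+N_k.$$

Write $T_2=\Phi_1N_1+\Phi_2N_2$. Then $T_2=C_1+C_2$, where

$$C_1:=\Phi_1Z_1'-\Phi_2F_1X_1',\qquad C_2:=\Phi_2Z_2'-\Phi_1F_2X_2',$$

and $C_k$ is known to Tx $k$.

Let $\Lambda Z_2'$ be the best linear estimate of $T_2$ from $Z_2'$, computed with $\operatorname{Cov}(X_1')=K_1/12$. Denote its error covariance by $\Psi$. Tx 2 predicts $C_1$ by $\hat C_1:=\Lambda Z_2'-C_2$, again with error covariance $\Psi$.

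Choose a matrix $\Upsilon$ with $\Upsilon E_2\Upsilon^{\mathsf T}=\mathbf I$ and $\Upsilon\Psi\Upsilon^{\mathsf T}=\operatorname{diag}(\psi_i)$. Define $\delta$ by

$$\log\delta:=\beta+\ell+t/2+4,$$

and call coordinate $i$ *active* if $\psi_i>\delta^2$. For each active $i$, Tx 1 rounds $(\Upsilon C_1)_i/\delta$ to the nearest integer $q_i$. Its description is a random bin index of all these integers in the block.

After block $b+3$, Tx 2 has the whole description. It recovers the integers by Slepian–Wolf decoding with side information $(X_2',Z_2')$. It then forms

$$\hat S_2:=C_2+\Upsilon^{-1}v, \tag{10}$$

where $v_i=\delta q_i$ for active $i$, and $v_i=(\Upsilon\hat C_1)_i$ otherwise. Finally, it projects each block of estimates onto the Euclidean ball of squared radius $m(\mathbb E\|T_2\|^2+1)$. In the last four blocks its estimate is zero.

### B. Decoding at the Rx

If $R_1'=R_2'=0$, there is nothing to decode. Otherwise the Rx works backward from block $B+4$. The records of blocks $B+3$ and $B+4$ are known in advance.

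Suppose that the Rx knows $\mathcal R^{(b)}$ and $\mathcal R^{(b-1)}$. These determine both open layers of block $b$, which it subtracts. The contribution of paired layer $j$ to $Y$ is

$$\sum_{k=1}^2G_k\Pi_kQ_j^{1/2}U_{k,j}=G_1\Pi_1Q_j^{1/2}(U_{1,j}-U_{2,j})+GQ_j^{1/2}U_{2,j}.$$

The Rx knows (8), so it subtracts the first term on the right. What remains is

$$GU_0+\sum_{k=1}^2G_kK_k^{1/2}U_{k,p}+\tilde N+N_0, \tag{11}$$

where

$$\tilde N:=\sum_{j=0}^2GQ_j^{1/2}U_{2,j}+\sum_{k=1}^2G_k(\mathbf I+G_k^{\mathsf T}G_k)^{-1/2}U_{k,h}.$$

From (11), the Rx decodes $\mathcal R^{(b-2)}$ and both private data indices of block $b$, treating $\tilde N$ as noise. It then moves to block $b-1$. The records contain all the common data.

Appendix A shows that the error probability vanishes and that the distortions are as claimed. The data rates are $\frac B{B+4}R_k'$, and letting $B\to\infty$ proves part (i). ∎

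## IV. Proof of Theorem 1: Converse

Fix a code of length $n$, and write $W:=(W_1,W_2)$. The variables $(W,N_1^n,N_2^n)$ determine all inputs and estimates, and they are independent of $S_k^n-T_k^n$. The distortion at Tx $k$ therefore equals $D_k^*+\operatorname{tr}\mathsf M(T_k^n-\hat S_k^n)$. Set

$$E_k:=\mathsf M(T_k^n-\hat S_k^n)+\mathbf I/n.$$

Introduce independent i.i.d. sequences $\xi_{k,i}\sim\mathcal N(0,E_k)$ and $\zeta_{k,i}\sim\mathcal N(0,K_k)$. Put

$$\tilde T_k^n:=T_k^n+\xi_k^n,\qquad \Gamma_k^n:=X_k^n+\zeta_k^n,\qquad \mathcal O_k:=(W_k,Z_k^n,\tilde T_k^n).$$

We repeatedly use that a Gaussian law maximizes entropy for a given second moment. We argue for $k=1$; the case $k=2$ is symmetric.

**The link between the Txs.** The input constraint and the bound $\mathsf M(\tilde T_2^n-\hat S_2^n)\preceq2E_2$ give

$$h(Z_2^n)\le n\big(h(N_2)+a_1\big),\qquad h(\tilde T_2^n\mid W_2,Z_2^n)\le n\big(h(\xi_2)+s_2/2\big). \tag{12}$$

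The inputs at time $i$ are determined by $W$ and the earlier noises. By the chain rule,

$$h(Z_2^n,\tilde T_2^n\mid W)\ge nh(N_2,\tilde T_2)=n\big(h(N_2)+h(\xi_2)+u_1\big). \tag{13}$$

Combining (12) and (13) yields

$$0\le I(W_1;\mathcal O_2)\le n(a_1-u_1+s_2/2). \tag{14}$$

**The sensing resolution.** If $X_1$ were $\mathcal N(0,\mathbf I)$, its best linear estimate from $(Z_2,\tilde T_2)$ would have error covariance $K_1$. Apply this same estimator at each time to obtain $\hat X_1^n$.

Its error is a linear function of $X_{1,i}$ plus an independent zero-mean term. Since $\mathsf M(X_1^n)\preceq\mathbf I$, it follows that $\mathsf M(X_1^n-\hat X_1^n)\preceq K_1$. Hence

$$I(W_1;\Gamma_1^n\mid\mathcal O_2)\le h(\Gamma_1^n-\hat X_1^n)-h(\zeta_1^n)\le nt_1/2.$$

Moreover, $\Gamma_2^n$ is a function of $\mathcal O_2$ plus independent noise. Together with (14), this gives

$$I(W_1;\mathcal O_2,\Gamma_1^n,\Gamma_2^n)\le n\Big(a_1-u_1+\frac{s_2+t_1}2\Big). \tag{15}$$

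**The private rates.** Conditioned on $W$, $N_1^n$, $N_2^n$, and all the auxiliary noises, $Y^n$ has entropy $n(h(N_0)-\iota)$. In addition,

$$Y-G_1\Gamma_1-G_2X_2=N_0-G_1\zeta_1,\qquad Y-G_1\Gamma_1-G_2\Gamma_2=N_0-G_1\zeta_1-G_2\zeta_2.$$

These two vectors have entropies $h(N_0)+p_1$ and $h(N_0)+p$. Writing $\Gamma:=(\Gamma_1^n,\Gamma_2^n)$, we obtain

$$I(W_1;Y^n\mid\mathcal O_2,\Gamma)\le n(p_1+\iota),\qquad I(W;Y^n\mid\Gamma)\le n(p+\iota).$$

The messages are independent, so $I(W;\Gamma)\le I(W_1;\Gamma\mid W_2)+I(W_2;\Gamma\mid W_1)$. By (15) and its symmetric version,

$$\tfrac1nI(W_1;Y^n)\le a_1-u_1+p_1+\iota+d/2, \tag{16}$$
$$\tfrac1nI(W;Y^n)\le(a_1-u_1)+(a_2-u_2)+p+\iota+d/2. \tag{17}$$

**The sum-rate at the Rx.** The joint input has second moment $\preceq2\mathbf I$, so (1) gives $h(Y^n)\le n(h(N_0)+c+t/2)$. Also $h(Y^n\mid W)\ge nh(N_0)$. For a second lower bound, write

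$$h(Y^n\mid W)=h(Y^n,Z_2^n,\tilde T_2^n\mid W)-h(Z_2^n\mid Y^n,W)-h(\tilde T_2^n\mid Z_2^n,Y^n,W).$$

As in (13), the first term is at least $n(h(N_0)-\iota+h(N_2)+h(\xi_2)+u_1)$. The last entropy is bounded by (12).

For the middle entropy, estimate $X_{1,i}$ from $Y_i-G_2X_{2,i}$ with the linear estimator designed for an $\mathcal N(0,\mathbf I)$ input. Its error $e_i$ satisfies $\mathsf M(e^n)\preceq(\mathbf I+G_1^{\mathsf T}G_1)^{-1}$. Since $X_{2,i}$ is a function of $(W_2,Z_2^{i-1})$,

$$h(Z_2^n\mid Y^n,W)\le\sum_ih(F_1e_i+N_{2,i})\le n\big(h(N_2)+\eta_1+t_1/2\big).$$

For the last step, split each vector along the range of $F_1$ and its orthogonal complement. The complement contains only noise. On the range, whose dimension is at most $t_1$, the average second moment is $\preceq2(\mathbf I+F_1\mathsf M(e^n)F_1^{\mathsf T})$.

Collecting these bounds gives

$$\tfrac1nI(W;Y^n)\le c-(u_1-\eta_1)^++\iota+\frac{t+t_1+s_2}2. \tag{18}$$

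Inequalities (14), (16), (17), and (18), with their symmetric versions, have the form (4a)–(4d). In each, the additive constant is strictly below $d+\iota$. The margin absorbs the term from Fano's inequality and the closure in Definition 1. Taking $n$ large proves part (ii). ∎

## V. Summary

For Gaussian MACs with additive states and independent receiver noise, the inequalities (4) describe the tradeoff between collaborative sensing and communication up to a constant gap. Aligning the two state descriptions can give an unbounded gain over the earlier inner bounds. When the Rx knows much about the states seen by the Txs, $\iota$ is large and our bounds need not be close. That case remains open.

## Appendix A: Error Probability and Distortion

We use one decoding lemma for all three terminals.

**Lemma 1.** *A decoder observes $\sum_iM_iU_i(w_i)+\tilde N+N$. The $U_i$ are independent codebooks as in Section III, and $N$ is standard Gaussian. The columns of $\tilde N$ are i.i.d. with second moment $\preceq\frac5{12}\mathbf I$. The indices, the codebooks, $\tilde N$, and $N$ are independent. The columns of $\tilde N$ and of all the $M_i$ lie in one subspace of dimension at most $t$.*

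*Suppose that every set $\mathcal J$ of codebooks has total rate at most $\big[L(\sum_{i\in\mathcal J}M_iM_i^{\mathsf T})\big]$. Then all indices can be decoded with error probability tending to zero as $m\to\infty$.*

*Proof.* Subtract the codebooks of rate zero. Every nonempty set $\mathcal J$ of remaining codebooks then has total rate at most $L_{\mathcal J}-\ell$, where $L_{\mathcal J}:=L(\sum_{\mathcal J}M_iM_i^{\mathsf T})$.

The joint-typicality proof of the MAC coding theorem [18] needs only pairwise independence within each codebook. It therefore suffices to show, for a single column, that

$$h\Big(\sum_{\mathcal J}M_iU_i+\tilde N+N\Big)-h(\tilde N+N)>L_{\mathcal J}-\ell.$$

The Zamir–Feder inequality [19] states the following. If $x$ has independent entries with finite differential entropies and $M$ has full row rank, then $h(Mx)\ge h(Mx^*)$, where $x^*$ has independent Gaussian entries with the same entropies.

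A uniform variable on a unit interval has the entropy of a Gaussian with variance $1/(2\pi e)$. Dropping $\tilde N$ and using (1), the first entropy above is thus at least $h(N)+L_{\mathcal J}-\frac t2\log(2\pi e)$. The second is at most $h(N)+\frac t2\log\frac{17}{12}$. Finally, $\frac12\log(2\pi e\cdot\frac{17}{12})<2.3$. ∎

Consider an ideal run of the scheme. In it, every decoded value is replaced by the true one before it is used, and (9) is never replaced by zeros. If no decoding error or power violation occurs in the ideal run, the actual run coincides with it. So it suffices to analyze the ideal run.

In that run, the indices of block $b$ are independent of the codebooks and noises of block $b$. The transmitted codewords are therefore independent and have i.i.d. uniform entries.

*1) Power.* Each of the seven terms of (9) has covariance $\preceq\mathbf I/12$. By the law of large numbers, a power violation has vanishing probability.

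*2) Decoding at Tx $\bar k$.* Since $\operatorname{Cov}(N_{\bar k}\mid\tilde T_{\bar k})\preceq\mathbf I$, we have

$$K_k\preceq(\mathbf I+F_k^{\mathsf T}F_k)^{-1}. \tag{19}$$

Also $Q_{\bar k}\preceq(\mathbf I+A_k)^{-1}$. So each of the two undecoded layers arrives with covariance $\preceq\mathbf I/12$.

Order the decoded layers as hidden, paired $k$, paired $0$, open. Their values of $L(M_iM_i^{\mathsf T})$ are $\eta_k,f_k,g_k,a_k$. By (7a), the partial sums of their rates are the four left-hand sides in (7b). To verify the condition of Lemma 1 for a set $\mathcal J$, apply (7b) at its last member.

*3) Decoding at the Rx.* Each of the five terms of $\tilde N$ in (11) has covariance $\preceq\mathbf I/12$ and lies in the range of $G$. For sets that do not contain $U_0$, the condition of Lemma 1 is (7c). For sets that contain $U_0$, it follows from (7d) when $m$ is large.

*4) Decoding the descriptions.* The matrix $\Psi$ depends only on second moments, so we may compute it with a Gaussian $X_1'$. In that case,

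$$
\begin{aligned}
L(E_2^{-1}\Psi)&=h(\tilde T_2\mid Z_2')-h(\xi_2)=u_1+I(X_1';\tilde T_2\mid Z_2')\\
&\le u_1+I(X_1';Z_2',\tilde T_2)=u_1+L\big((\mathbf I-K_1)/12\big)\le u_1+t/2.
\end{aligned}\tag{20}
$$

Return to the actual distribution. Let $i$ be active, and let $\omega$ be an independent uniform variable on $[-\frac12,\frac12)$. The variable $q_i+\omega-(\Upsilon\hat C_1)_i/\delta$ has root mean square at most $\sqrt{\psi_i}/\delta+1\le2\sqrt{\psi_i}/\delta$. Hence

$$H(q_i\mid X_2',Z_2')=h(q_i+\omega\mid X_2',Z_2')\le\tfrac12\log\frac{8\pi e\psi_i}{\delta^2}<\tfrac12\log(1+\psi_i)-(\log\delta-4).$$

Suppose that some coordinate is active. Summing over the active coordinates and using (20), their joint conditional entropy is strictly less than $u_1-\beta-\ell\le r_1$. Random binning then succeeds with probability tending to one [18]. Its proof needs only a finite conditional entropy and the weak law of large numbers. If no coordinate is active, nothing has to be decoded.

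For fixed $B$ there are finitely many error events, so the total error probability vanishes.

*5) Distortion.* In the ideal run, before the projection, each coordinate of $\Upsilon(T_2-\hat S_2)$ in (10) has second moment at most $\delta^2$. Since $\|\Upsilon^{-1}\|^2\le\operatorname{tr}E_2$,

$$\mathbb E\|T_2-\hat S_2\|^2\le s_2\delta^2\operatorname{tr}E_2.$$

The projection does not increase the error when the block of $T_2$ lies in the ball. The event that it lies outside, or that any error occurs, has vanishing probability. By Cauchy–Schwarz, this event contributes $o(1)$ to the distortion, because the projected estimates are bounded.

Averaged over the code ensemble, the excess distortion at Tx $k$ is therefore at most $s_k\delta^2\operatorname{tr}E_k+O(1/B)+o(1)$. By Markov's inequality, some deterministic codes have vanishing error probability and at most three times both averages. Finally, $3s_k\delta^2\le4^\gamma$, because

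$$\tfrac12\log(3s_k)+\log\delta\le s_k+\beta+2.8t+4\le\beta+10d.$$

## Appendix B: Choice of the Auxiliary Rates

For $M\succ0$, the Schur complement formula gives $\Pi_kM^{-1}\Pi_k^{\mathsf T}\succeq(\Pi_kM\Pi_k^{\mathsf T})^{-1}$. Hence

$$(\mathbf I+G_k^{\mathsf T}G_k)^{-1}\preceq\Pi_kQ_k\Pi_k^{\mathsf T}\preceq\Pi_kQ_0\Pi_k^{\mathsf T}\preceq\mathbf I,$$

and so $\eta_k\le f_k\le g_k\le a_k$. By (1) and (19),

$$
\begin{aligned}
c+g_{\bar k}+f_k&=L(G^{\mathsf T}G+A_1+A_2)\\
&=a_1+a_2+L\big(G(\mathbf I+A_1+A_2)^{-1}G^{\mathsf T}\big)\ \ge\ a_1+a_2+p.
\end{aligned}\tag{21}
$$

**Description rates.** Set

$$\theta_k:=\min\{r_k,[\eta_k]\},\qquad \kappa:=\min_k\big([f_k]+[g_{\bar k}]\big),\qquad \rho:=\min\{r_1-\theta_1,\ r_2-\theta_2,\ \kappa-\theta_1-\theta_2\}.$$

The three numbers

$$[f_1]-\theta_1,\qquad[f_2]-\theta_2,\qquad\min_k\big([g_k]-[f_k]\big)$$

are nonnegative and sum to $\kappa-\theta_1-\theta_2\ge\rho$. Split $\rho$ into nonnegative parts $\rho_1,\rho_2,\rho_0$ bounded by these numbers, in this order. Put $o_k:=r_k-\theta_k-\rho$. This gives the second equality in (7a) and the first three inequalities in (7b). Moreover,

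$$\lambda=\max\{r_1-\theta_1,\ r_2-\theta_2,\ r_1+r_2-\kappa\}.$$

Since $r_k\le[u_k]$, we have $r_k-\theta_k\le(u_k-\eta_k)^+$. By (21),

$$r_1+r_2-\kappa\le c-(a_1-u_1)-(a_2-u_2)-p+2\ell.$$

Conditions (4c) and (4d) therefore imply

$$R_1+R_2+\lambda\le c+\beta+2\ell. \tag{22}$$

**Data rates.** By (4a), $r_k\le[a_k]$. Set

$$R_{k,c}:=\min\{R_k',\ [a_k]-r_k\},\qquad R_{k,p}:=R_k'-R_{k,c}.$$

This completes (7a) and (7b).

If $R_{k,p}>0$, then $R_{k,p}\le R_k-\gamma-(a_k-u_k)+\ell$. By (4b), this is at most $p_k-\ell$. If both private rates are positive, (4c) gives

$$R_{1,p}+R_{2,p}\le p+\beta+2\ell-2\gamma\le p-\ell.$$

If at most one is positive, the sum bound follows from $p_k\le p$. This proves (7c).

Finally, suppose that $R_1'+R_2'>0$. Then $R_1'+R_2'\le R_1+R_2-\gamma$, and (22) gives

$$R_1'+R_2'+\lambda+3t\le c+2\ell+3t-10d<c-\ell,$$

because $3\ell+3t=9.9t<10d$. This proves (7d).

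## Appendix C: Proof of Corollary 1

**Converse.** Append independent standard Gaussian vectors $B_{k,j}'$ to the companion's feedback. This changes none of the quantities in (3). With $\alpha:=v_{k,j}^{\mathsf T}X_k\in[-1,1]$, Tx $k$ can form

$$\alpha(\Theta_{k,j}+B_{k,j})+\sqrt{1-\alpha^2}\,B_{k,j}',$$

which simulates (5). The peak constraint implies the second-moment constraint. So every radar code gives a code for the companion, and Theorem 1(ii) applies with $\iota=0$.

**Achievability.** Choose signs $\sigma_j$ that maximize the norm of $w_k:=\sum_j\sigma_jv_{k,j}$, as in Bang's lemma [20]. Flipping one sign cannot increase the norm, so $|v_{k,j}^{\mathsf T}w_k|\ge1$ for all $j$. Also $\|w_k\|\le\nu$.

The inputs in (9) satisfy $\|X_k\|\le\frac72\sqrt t$. Put $\epsilon:=1/(14\nu\sqrt t)$, and let Tx $k$ send $w_k/(2\nu)+\epsilon X_k$. This input has norm at most 1, and its inner product with each $v_{k,j}$ has magnitude at least $1/(4\nu)\ge\epsilon$.

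Tx $k$ divides each echo by this known inner product. It then adds independent Gaussian noise to bring the noise variance to $\epsilon^{-2}$. After the known offsets are removed, this emulates an additive channel with gains $\epsilon G_k,\epsilon F_k$ and echoes $\Theta_{k,j}+B_{k,j}/\epsilon$. We mark its quantities by a superscript $\epsilon$.

In both additive channels, the direct-path noise is independent of the states, so (19) holds with equality. By (1), each of $a_k,\eta_k,p_k,p,c$ decreases by at most $t\log(1/\epsilon)$ when we pass to the emulated channel.

Let $\Sigma_k:=\operatorname{Cov}(S_k\mid N_1,N_2)$ in the companion. Reusing its linear estimators in the emulated channel shows that

$$D_k^{*\epsilon}\le\epsilon^{-2}D_k^*,\qquad \operatorname{Cov}(T_k^\epsilon\mid N_k^\epsilon)\preceq\operatorname{Cov}(S_k\mid N_k^\epsilon)\preceq\epsilon^{-2}\big(\Sigma_k+\operatorname{Cov}(T_k\mid N_k)\big).$$

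Take $E_k^\epsilon:=\epsilon^{-2}(\Sigma_k+E_k)$. Subadditivity of $L$ gives $u_{\bar k}^\epsilon\le u_{\bar k}+s_k/2$. A $d$-admissible tuple thus becomes $\beta$-admissible for the emulated channel, with $\beta=2d+3t\log(1/\epsilon)$.

Apply Theorem 1(i) with $\gamma=\beta+10d$. Fixing a realization of the added noise costs at most another factor 3 in distortion, by Markov's inequality. The rates are $(R_k-\gamma)^+$, and the distortions are at most $6\epsilon^{-2}4^\gamma(D_k^*+\operatorname{tr}E_k)$. Since $\gamma+\log(1/\epsilon)+\frac12\log6\le\gamma'$, the corollary follows. ∎
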